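\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}
\newtheorem{rem}[lem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Subgame-Perfect $\eps$-Equilibria of Multi-player Dynkin Games in Discrete Time under a Condition on Joint Stops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$-player nonzero-sum Dynkin games in discrete time with infinite horizon, an arbitrary filtration, and payoffs dominated by an integrable variable. Hamad\`ene, Hassani and Morlais obtained a pure $\eps$-Nash equilibrium when no player gains by joining a player who stops alone. Under the same assumption we construct a profile which is an $\eps$-equilibrium in every subgame, almost surely. The assumption may be dropped at the dates where some coalition of two or more players is stable. The equilibrium path is pure: randomization occurs only after a deviation, and with small probabilities. Pure strategies suffice for the subgames reached by at most a prescribed number of deviations, and for all subgames under a further condition on the payoffs at infinity. For games without simultaneous stopping, the result removes the exceptional set of subgames from a theorem of Mashiah-Yaakovi.
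\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A15; 91A55; 91A06; 60G40.

\medskip
\noindent{\bf Keywords}: Nonzero-sum game; Dynkin game; Subgame-perfect equilibrium; Stopping time; Pure strategy; Submartingale.

\section{Introduction}

In the game of Dynkin (1969), two players with opposite interests watch a random sequence, and the first to stop it fixes the payment. In the nonzero-sum version there are $N$ players. If the first stop occurs at date $t$ and is made by the coalition $I$, player $i$ receives $X^{i,I}_t$. If nobody ever stops, she receives $\xi^i$.

With randomized strategies and no ordering of the payoffs, an $\eps$-Nash equilibrium point ($\eps$-NEP) exists for two players (Shmaya and Solan 2004). It also exists for three players, and for any number of players when the filtration is conditionally atomless (Simon et al 2026). Yin (2026) obtains $\eps$-NEPs in multi-player stochastic games with countably many states and bounded Borel payoffs. For pure strategies, the reference result is that of Hamad\`ene, Hassani and Morlais (2022), which follows Hamad\`ene and Hassani (2014). It gives a pure $\eps$-NEP, for every $N$ and every filtration, under the assumption
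\[
\text{(A)}\qquad X^{i,\{i,j\}}_t\le X^{i,\{j\}}_t\qquad(i\ne j).
\]
All these statements concern the game as seen from date $0$. A player may be induced to stop by a threat that nobody would want to carry out.

Less is known about subgame perfection, which rules such threats out. When only one player may stop at each date, it was obtained for deterministic games by Solan and Vieille (2003), and for constant payoffs with a randomly drawn mover by Solan (2005). The closest result to ours is due to Mashiah-Yaakovi (2014). Still with one mover per date, but on a general filtration, she constructs for every $\eps,\delta>0$ a randomized profile which is an $\eps$-NEP in all subgames outside a set of probability at most $\delta$. Heller (2012) allows simultaneous stops but uses a correlation device. Without such a device some hypothesis on simultaneous stops is needed. Indeed, Cardozo (2026) shows that games with constant payoffs have subgame-perfect $\eps$-NEPs when $N\le4$, and gives a five-player game which has none for small $\eps$.

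We show that (A) is enough. It is even enough that at each date either (A) holds or some coalition of at least two players is stable; we call this Assumption (B). Under (B), for any $N$, any filtration and payoffs dominated by an integrable variable, Theorem \ref{main} states that:
\begin{itemize}
\item[(i)] there is a profile which is an $\eps$-NEP in every subgame, almost surely, and whose equilibrium path is pure;
\item[(ii)] for every $p\in\N$, the same path is produced by a pure profile which is an $\eps$-NEP in every subgame reached by at most $p$ deviations;
\item[(iii)] if the payoffs also satisfy condition \eqref{tail} at infinity, there is a pure subgame-perfect $\eps$-NEP.
\end{itemize}
The existence theorem of Hamad\`ene, Hassani and Morlais follows from the case $p=0$ of (ii). An example of Solan and Vieille (2003) shows that randomization cannot be removed from (i).

Our method uses neither the circular best-reply algorithm of Hamad\`ene, Hassani and Morlais nor a reduction to periodic games. We raise, step by step, the level to which each player can credibly be held. The idea of one punishment per player goes back to Abreu (1988), and iterations of this kind were developed for perfect-information games by Flesch et al (2010a, 2010b). Threats of small probability are used by Solan and Vieille (2003), and (ii) is a form of the finite-order perfection of Kalai and Neme (1992). The new point is a martingale argument showing that the iteration preserves a boundary condition at infinity, including along increasing limits (Propositions \ref{succ} and \ref{limit}). The passage from (A) to (B) is elementary.

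Section 2 contains the model and discusses the hypotheses. Section 3 introduces the scheme and produces a fixed point. In Section 4 the fixed point is turned into equilibria, which gives the main theorem. Section 5 runs the scheme on two examples.

\section{The model and the hypotheses}

Let $\N=\{0,1,\dots\}$, and let $(\Omega,\cF,\mathbf P)$ carry a filtration $\bF=(\cF_t)_{t\in\N}$ with $\cF=\bigvee_t\cF_t$. We write $\E_t$ for $\E[\,\cdot\,|\cF_t]$. Stopping times may be infinite, and relations between random variables hold almost surely. The set of players is $\cJ=\{1,\dots,N\}$. The data of the game are:
\begin{itemize}
\item[(i)] adapted real processes $(X^{i,I}_t)_{t\in\N}$, for $i\in\cJ$ and $\emptyset\ne I\subseteq\cJ$;
\item[(ii)] random variables $\xi^i$, paid when nobody stops;
\item[(iii)] an adapted process $(D_t)_{t\in\N}$ of subsets of $\cJ$, the players allowed to stop at $t$.
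\end{itemize}
The model of Hamad\`ene, Hassani and Morlais (2022) is the case $D_t=\cJ$, with $\xi^i=X^{i,\cJ}_\infty$. As they do, we suppose throughout that some integrable variable $M$ dominates all the $|X^{i,I}_t|$ and $|\xi^i|$. Put $M_t=\E_t[M]$ and $M_\infty=M$. The variables $M_\tau$, for $\tau$ a stopping time, are uniformly integrable, and $\sup_tM_t<\infty$. We also set
\[
x^i_t=\begin{cases}X^{i,\{i\}}_t&\text{if }i\in D_t,\\-\infty&\text{otherwise,}\end{cases}
\qquad
y^i_t=\min\{X^{i,\{k\}}_t: k\in D_t\setminus\{i\}\},
\]
with $\min\emptyset=+\infty$.

A \emph{strategy} of player $i$ is an adapted $[0,1]$-valued process $\sigma^i$ with $\sigma^i_t=0$ on $\{i\notin D_t\}$. It is \emph{pure} if its values are $0$ and $1$. If the game is still running at $t$, player $i$ stops with probability $\sigma^i_t$. Given $\cF$, all these decisions are independent. For a profile $\sigma=(\sigma^i)_{i\in\cJ}$, let $\gamma^i_t(\sigma)$ be the expected payoff of $i$, given $\cF_t$, in the game that starts at $t$.

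\begin{defn}
Let $t\in\N$ and $F\in\cF_t$. A profile $\sigma$ is an \emph{$\eps$-NEP at $t$ on $F$} if, for every $i\in\cJ$ and every strategy $\tilde\sigma^i$,
\begin{equation}\label{nep}
\gamma^i_t(\tilde\sigma^i,\sigma^{-i})\le\gamma^i_t(\sigma)+\eps\quad\text{on }F.
\end{equation}
It is a \emph{subgame-perfect $\eps$-NEP} if this holds for every $t$ with $F=\Omega$.
\end{defn}

By conditioning on the private randomization of player $i$, it suffices to check \eqref{nep} when she uses a stopping time $\tau\ge t$ with $i\in D_\tau$ on $\{\tau<\infty\}$. We call such a $\tau$ a \emph{reply} of $i$.

The \emph{stopping dates} $R_0,R_1,\dots$ of a pure profile are the successive dates at which it tells someone to stop, with $R_n=\infty$ once there are no more. The event $\{t\le R_p\}$ means that at most $p$ prescribed stops have to be skipped in order to reach $t$.

A coalition $K\subseteq D_t$ with $|K|\ge2$ is \emph{stable} at $(t,\omega)$ if
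\[
X^{i,K\setminus\{i\}}_t\le X^{i,K}_t\quad(i\in K),\qquad
X^{i,K\cup\{i\}}_t\le X^{i,K}_t\quad(i\in D_t\setminus K).
\]

\begin{assum}
Consider the inequalities
\begin{equation}\label{pair}
X^{i,\{i,j\}}_t\le X^{i,\{j\}}_t\quad\text{for all distinct }i,j\in D_t.
\end{equation}
{\bf (A)}: for every $t$, \eqref{pair} holds almost surely.\\
{\bf (B)}: for every $t$ and almost every $\omega$, either \eqref{pair} holds or there is a stable coalition at $(t,\omega)$.
\end{assum}

Clearly (A) implies (B). Part (iii) of the main theorem, and only that part, also requires
\begin{equation}\label{tail}
\xi^i\le\Big(\limsup_{t\to\infty}x^i_t\Big)\vee\Big(\liminf_{t\to\infty}y^i_t\Big)\quad\text{for every }i\in\cJ.
\end{equation}

\begin{rem}
Among conditions imposed separately on the payoff table of each date, (B) cannot be weakened if the equilibrium path is to be pure. Take a deterministic table at date $0$ with no stable coalition and with $X^{i,\{i,j\}}_0>X^{i,\{j\}}_0$ for some distinct $i,j\in D_0$. Put $v^j=X^{j,\{j\}}_0-1$ and $v^k=X^{k,\{k\}}_0+1$ for $k\ne j$. Let $X^{k,I}_t=\xi^k=v^k$ for all $k$, $I$ and $t\ge1$, so that \eqref{pair} holds after date $0$. If nobody stops at date $0$, then $j$ gains by stopping. If $j$ stops alone, then $i$ gains by joining. If some $k\ne j$ stops alone, she gains by waiting. Larger coalitions are unstable. There are finitely many cases, so for small $\eps$ no $\eps$-NEP is pure at date $0$.
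\end{rem}

\section{The monotone scheme and its properties}

We fix $\eps\in(0,1)$. This section involves only the payoffs of single stops, and uses neither (A) nor (B).

Let $\cZ$ be the set of adapted processes $Z=(Z^i_t)_{i\in\cJ,t\in\N}$ with $|Z^i_t|\le M_t$, ordered coordinatewise. One should read $Z^i_t$ as the level to which player $i$ can be held from date $t$ on. Set
\[
\hat Z^i_t=\E_t[Z^i_{t+1}],\qquad d^i_t(Z)=\hat Z^i_t-x^i_t\in(-\infty,+\infty],\qquad d_t(Z)=\min_{i\in\cJ}d^i_t(Z).
\]
Thus $d^i_t(Z)$ is what $i$ gains by accepting the punishment instead of stopping at $t$.

An \emph{exit} is a pair $e=(\rho,J)$, where $\rho$ is a stopping time and $J$ is $\cF_\rho$-measurable, with $J\in D_\rho$ on $\{\rho<\infty\}$ and $J=0$ on $\{\rho=\infty\}$. Define
\[
G^i(e)=X^{i,\{J\}}_\rho1_{\{\rho<\infty\}}+\xi^i1_{\{\rho=\infty\}},\qquad
H^i(e,Z)=G^i(e)+d^i_\rho(Z)^+\,1_{\{J=i\}}.
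\]
On $\{J=i\}$ we have $H^i(e,Z)=x^i_\rho\vee\hat Z^i_\rho$. Hence $|H^i(e,Z)|\le M_\rho$ everywhere. Let $\cE_t(Z)$ be the set of exits with $\rho\ge t$ such that
\begin{itemize}
\item[(E1)] $x^i_u\le\E_u[G^i(e)]+\eps$ on $\{u<\rho\}$, for all $u\ge t$ and $i\in\cJ$;
\item[(E2)] $d^J_\rho(Z)\le\eps$ on $\{\rho<\infty\}$.
\end{itemize}
For these exits, $G^i(e)\le H^i(e,Z)\le G^i(e)+\eps$. When all the sets $\cE_t(Z)$ are nonempty, we define $\Phi(Z)\in\cZ$ by
\[
\Phi(Z)^i_t=\operatorname*{ess\,inf}_{e\in\cE_t(Z)}\E_t[H^i(e,Z)].
\]

\begin{rem}\label{paste}
Conditions (E1) and (E2) can be checked separately on each set of a countable $\cF_t$-measurable partition, so exits can be pasted along such partitions. Where $\Phi$ is defined, it has the following properties.

(i) For each $i$, $t$ and $a>0$ there is $e\in\cE_t(Z)$ with $\E_t[H^i(e,Z)]\le\Phi(Z)^i_t+a$. Indeed, the essential infimum is the infimum over a countable family of exits, which we paste.

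(ii) If $e$ satisfies $\rho\ge t$, (E1) and (E2) on a set $F\in\cF_t$, then $\Phi(Z)^i_t\le\E_t[H^i(e,Z)]$ on $F$. To see this, replace $e$ outside $F$ by an element of $\cE_t(Z)$.

(iii) If $Z\le Z'$, then $\cE_t(Z')\subseteq\cE_t(Z)$ and $H^i(e,Z)\le H^i(e,Z')$. Hence $\Phi(Z)\le\Phi(Z')$.
\end{rem}

We look for a fixed point of $\Phi$. The difficulty is that $\cE_t(Z)$ shrinks as $Z$ increases and might become empty. The next notion prevents this. Put
\[
\Omega_Z=\Big\{\liminf_{t\to\infty}d_t(Z)>0\Big\}.
\]

\begin{defn}
A process $Z\in\cZ$ is \emph{regular} if, for all $i,j\in\cJ$ and $t\in\N$,
\begin{itemize}
\item[(R1)] $Z^i_t\le\hat Z^i_t$ on $\{d_t(Z)>0\}$;
\item[(R2)] $Z^i_t\le X^{i,\{j\}}_t+d^j_t(Z)^+1_{\{i=j\}}$ on $\{d^j_t(Z)\le\eps\}$;
\item[(R3)] $\limsup_{u\to\infty}Z^i_u\le\xi^i$ on $\Omega_Z$.
\end{itemize}
\end{defn}

For $Z\in\cZ$, $t\in\N$ and $\eta\in(0,\eps]$, let
\[
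\mu_{t,\eta}=\inf\{u\ge t:d_u(Z)\le\eta\}.
\]
Let $c_{t,\eta}(Z)$ be the exit at time $\mu_{t,\eta}$ by the smallest $j$ with $d^j_{\mu_{t,\eta}}(Z)\le\eta$. Note that $\Omega_Z$ is the union of the events $\{\mu_{t,\eta}=\infty\}$ over $t\in\N$ and rational $\eta\in(0,\eps]$.

\begin{lem}\label{sub}
(i) If $Z$ satisfies (R1), then $(Z^i_{u\wedge\mu_{t,\eta}})_{u\ge t}$ is a uniformly integrable submartingale. On $\Omega_Z$, the sequence $Z^i_u$ has a finite limit $Z^i_\infty$, and $\hat Z^i_u-Z^i_u\to0$.

(ii) If $Z$ is regular, then $c=c_{t,\eta}(Z)$ belongs to $\cE_t(Z)$ and
\begin{equation}\label{cand}
Z^i_{\mu_{t,\eta}}\le H^i(c,Z)\le G^i(c)+\eta.
\end{equation}
In particular $\Phi(Z)$ is defined.
\end{lem}

\begin{proof}
Write $\mu=\mu_{t,\eta}$.

(i) The first claim follows from (R1) and the bound $|Z^i_u|\le M_u$. The submartingale converges almost surely. Its compensator $\sum_{t\le u<\mu}(\hat Z^i_u-Z^i_u)$ has nonnegative terms and expectation at most $2\E[M]$, so it is finite. This proves the other two claims on $\{\mu=\infty\}$, and hence on $\Omega_Z$.

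(ii) Condition (E2) and the second inequality of \eqref{cand} hold by the definition of $c$. The first inequality is (R2) on $\{\mu<\infty\}$ and (R3) on $\{\mu=\infty\}$. For $u\ge t$, on $\{u<\mu\}$, part (i) and \eqref{cand} give
\[
x^i_u<\hat Z^i_u-\eta\le\E_u[Z^i_\mu]-\eta\le\E_u[G^i(c)].
\]
This proves (E1).
\end{proof}

\begin{propo}\label{succ}
If $Z$ is regular and $Z\le\Phi(Z)$, then $\Phi(Z)$ is regular.
\end{propo}

\begin{proof}
Put $Y=\Phi(Z)$.

(R1). Let $e\in\cE_{t+1}(Z)$. On $F=\{d_t(Y)>0\}$ we have, for every $j$,
\[
x^j_t<\hat Y^j_t\le\E_t[H^j(e,Z)]\le\E_t[G^j(e)]+\eps.
\]
So on $F$ the exit $e$ satisfies (E1) for $u=t$ as well. By Remark \ref{paste}(ii), $Y^i_t\le\E_t[H^i(e,Z)]$ on $F$. Choosing $e$ as in Remark \ref{paste}(i) at date $t+1$ gives $Y^i_t\le\hat Y^i_t+a$ on $F$, for every $a>0$.

(R2). Remark \ref{paste}(ii), applied to the immediate stop of $j$, gives
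\begin{equation}\label{imm}
Y^i_t\le X^{i,\{j\}}_t+d^j_t(Z)^+1_{\{i=j\}}\quad\text{on }\{d^j_t(Z)\le\eps\}.
\end{equation}
Since $d^j_t(Z)\le d^j_t(Y)$, this implies (R2) for $Y$.

(R3). By (R1), Lemma \ref{sub}(i) applies to $Y$. Consider a point of $\Omega_Y$ outside a null set, and any rational $\eta\in(0,\eps]$ with $2\eta<\liminf_td_t(Y)$. For all large $t$ and all $j$ we have $d^j_t(Y)>2\eta$ and $\hat Y^j_t-Y^j_t\le\eta$, hence $Y^j_t>x^j_t+\eta$. By \eqref{imm}, this forces $d^j_t(Z)>\eta$. Thus, at this point, $\mu_{s,\eta}=\infty$ for some $s$, where $\mu_{s,\eta}$ is the time associated with $Z$.

On the other hand, for fixed $s,\eta$ and $t\ge s$ we have $\{\mu_{t,\eta}<\infty\}\subseteq\{\mu_{s,\eta}<\infty\}$. Lemma \ref{sub}(ii) therefore gives
\[
Y^i_t\le\E_t[G^i(c_{t,\eta}(Z))]+\eta\le\E_t\big[\xi^i+2M1_{\{\mu_{s,\eta}<\infty\}}\big]+\eta.
\]
By L\'evy's theorem, $\limsup_tY^i_t\le\xi^i+\eta$ on $\{\mu_{s,\eta}=\infty\}$. At the point considered, $\eta$ can be taken arbitrarily small, and (R3) follows.
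\end{proof}

The next statement is the key step. Property (R3) does not pass formally to increasing limits, because the limits in $n$ and $t$ need not commute.

\begin{propo}\label{limit}
If $(Z^n)_{n\ge0}$ is a nondecreasing sequence of regular processes, then its limit $Z$ is regular.
\end{propo}

\begin{proof}
We have $Z\in\cZ$ and $d^j_t(Z^n)\uparrow d^j_t(Z)$. Where $d_t(Z)>0$, we have $d_t(Z^n)>0$ for all large $n$. Where $d^j_t(Z)\le\eps$, we have $d^j_t(Z^n)\le\eps$ for all $n$. Hence (R1) and (R2) pass to the limit, and Lemma \ref{sub}(i) applies to $Z$.

To prove (R3), fix $s\in\N$ and $\eta\in(0,\eps]$, and set
\[
F_t=\bigcap_{u=s}^t\{d_u(Z)>2\eta\}\in\cF_t,\qquad F=\bigcap_{t\ge s}F_t\subseteq\Omega_Z.
\]
Countably many such sets $F$ cover $\Omega_Z$. So it is enough to show that
\[
\Delta:=\sum_{i\in\cJ}(Z^i_\infty-\xi^i)^+
\]
vanishes on $F$. Put $S=\sum_iZ^i$ and $S^n=\sum_iZ^{n,i}$. Fix $t\ge s$ and write $c_{t,\eta}(Z^n)=(\mu^n,J^n)$. On $F$, for each $u\ge t$, we have $d_u(Z^n)>\eta$ for all large $n$. Hence $\mu^n\to\infty$ on $F$. We bound $S^n_{\mu^n}$ on $F$ in two cases.

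(a) Suppose $\mu^n=u<\infty$ and $J^n=j$. By (R2) for $Z^n$ and the definition of $F$,
\[
Z^{n,j}_u\le x^j_u+\eta\le\hat Z^j_u-\eta.
\]
Using $Z^n\le Z$ for the other coordinates, we get $S^n_u\le S_u+(\hat Z^j_u-Z^j_u)-\eta$.

(b) Suppose $\mu^n=\infty$. By (R3) for $Z^n$, we have $Z^{n,i}_\infty\le Z^i_\infty\wedge\xi^i$ for every $i$. Hence $S^n_\infty\le S_\infty-\Delta$.

On $F$ we have $S_u\to S_\infty$ and $\hat Z^j_u-Z^j_u\to0$, by Lemma \ref{sub}(i). The two cases therefore give
\begin{equation}\label{drop}
\limsup_{n\to\infty}S^n_{\mu^n}\le S_\infty-(\eta\wedge\Delta)\quad\text{on }F.
\end{equation}
The submartingale property of $Z^n$ between $t$ and $\mu^n$ yields
\[
\E[1_{F_t}S^n_t]\le\E[1_{F_t}S^n_{\mu^n}]\le\E[1_FS^n_{\mu^n}]+r_t,
\qquad r_t:=N\sup_\tau\E[1_{F_t\setminus F}M_\tau],
\]
the supremum being over all stopping times. The variables $S^n_{\mu^n}$ are uniformly integrable. Letting $n\to\infty$ and using Fatou's lemma with \eqref{drop}, we obtain
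\[
\E[1_{F_t}S_t]\le\E[1_FS_\infty]-\E[1_F(\eta\wedge\Delta)]+r_t.
\]
Now let $t\to\infty$. By uniform integrability, $r_t\to0$ and the left-hand side tends to $\E[1_FS_\infty]$. Therefore $\E[1_F(\eta\wedge\Delta)]=0$, that is, $\Delta=0$ on $F$.
\end{proof}

We start the scheme from the process
\[
L^i_t=\E_t\Big[\xi^i\wedge\inf_{u\ge t}y^i_u\Big].
\]
It belongs to $\cZ$, and each $L^i$ is a uniformly integrable submartingale. For $t\ge s$ we have $\E_t[\xi^i\wedge\inf_{u\ge s}y^i_u]\le L^i_t\le\E_t[\xi^i]$. Letting $t\to\infty$ and then $s\to\infty$, we find
\begin{equation}\label{Linf}
\xi^i\wedge\liminf_{u\to\infty}y^i_u\le L^i_\infty\le\xi^i.
\end{equation}

\begin{cor}\label{fix}
There is a regular process $Z\ge L$ with $\Phi(Z)=Z$.
\end{cor}

\begin{proof}
Let $\cG$ be the set of regular processes $Y$ with $L\le Y\le\Phi(Y)$. We first check that $L\in\cG$. The submartingale property gives (R1), and also (R2) for $i=j$. For $i\ne j$, (R2) follows from $L^i_t\le y^i_t$. Property (R3) follows from \eqref{Linf}. If $e\in\cE_t(L)$, then $L^i_\rho\le H^i(e,L)$ by (E2), (R2) and \eqref{Linf}. Thus $L^i_t\le\E_t[L^i_\rho]\le\E_t[H^i(e,L)]$, and $L\le\Phi(L)$.

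By Proposition \ref{succ} and Remark \ref{paste}(iii), $\Phi$ maps $\cG$ into itself. If $Z^n\in\cG$ and $Z^n\uparrow Z$, then $Z$ is regular by Proposition \ref{limit}. Moreover $Z^n\le\Phi(Z^n)\le\Phi(Z)$ for all $n$, so $Z\in\cG$.

A standard exhaustion argument ends the proof. The map $\ell(Y)=\sum_{i,t}2^{-t}\E[Y^i_t]$ is bounded and strictly increasing on $\cZ$. Let $Z^0=L$, and choose $Z^{n+1}\in\cG$ with $Z^{n+1}\ge Z^n$ and
\[
\ell(Z^{n+1})\ge\sup\{\ell(Y):Y\in\cG,\ Y\ge Z^n\}-2^{-n}.
\]
The limit $Z$ is in $\cG$. So is $\Phi(Z)$, which dominates every $Z^n$. Hence $\ell(\Phi(Z))\le\ell(Z)$, and $\Phi(Z)=Z$.
\end{proof}

\section{Existence of a subgame-perfect $\eps$-equilibrium}

Until the statement of Theorem \ref{main} we assume (A), and $Z$ is the fixed point of Corollary \ref{fix}. There are three steps.
\begin{itemize}
\item[(i)] We chain exits into a pure profile $\pi$, and bound by a supermartingale the payoff of any reply that ends the game in finite time.
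\item[(ii)] We deal with a player who waits forever, by adding threats or by using \eqref{tail}.
\item[(iii)] We pass from (A) to (B) by cutting the game at the dates where \eqref{pair} fails.
\end{itemize}

By Remark \ref{paste}(i), for each $t\ge1$ and $j\in\cJ$ there is $e^{t,j}\in\cE_t(Z)$ with
\begin{equation}\label{pun}
\E_t[H^j(e^{t,j},Z)]\le Z^j_t+\eps2^{-t}.
\end{equation}
Define exits $e_t=(\rho_t,J_t)$ by taking any $e_0\in\cE_0(Z)$ and setting
\[
e_{t+1}=e_t\ \text{ on }\{\rho_t>t\},\qquad e_{t+1}=e^{t+1,j}\ \text{ on }\{\rho_t=t,\ J_t=j\}.
\]
By induction, $e_t\in\cE_t(Z)$. Let $\pi$ be the pure profile $\pi^j_t=1_{\{\rho_t=t,\,J_t=j\}}$, and let $R_0,R_1,\dots$ be its stopping dates. Started at $t$, this profile produces the exit $e_t$. Put
\[
V^i_t=\E_t[G^i(e_t)]=\gamma^i_t(\pi),\qquad W^i_t=\E_t[H^i(e_t,Z)]+\eps2^{-t}.
\]
Since $e_t\in\cE_t(Z)$ and $\Phi(Z)=Z\ge L$, we have
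\begin{equation}\label{VW}
V^i_t\le W^i_t\le V^i_t+2\eps,\qquad L^i_t\le W^i_t,\qquad|W^i_t|\le M_t+\eps.
\end{equation}

Call a date $u$ \emph{$i$-severe} if $y^i_u\le W^i_u+\eps$. At such a date, let $k^i_u$ be the smallest $k\in D_u\setminus\{i\}$ with $X^{i,\{k\}}_u=y^i_u$. Given $i$ and $t$, we write
\[
\theta=\inf\{u\ge t:\pi^j_u=1\text{ for some }j\ne i\}.
\]

\begin{lem}\label{W}
Fix $i\in\cJ$ and $t\in\N$.

(i) The process $(W^i_{u\wedge\theta})_{u\ge t}$ is a uniformly integrable supermartingale. In particular, $W^i_u$ has a finite limit $W^i_\infty$ on $\{\theta=\infty\}$, and every stopping time $\zeta$ with $t\le\zeta\le\theta$ satisfies
\begin{equation}\label{opt}
\E_t[W^i_\zeta]+\eps\le V^i_t+3\eps.
\end{equation}

(ii) On $\{t\le u<\theta\}$ we have $x^i_u\le W^i_u+\eps$. If $\theta$ is finite, it is an $i$-severe date. On $\{\tau\wedge\theta<\infty\}$, a reply $\tau$ against $\pi^{-i}$ pays at most $W^i_{\tau\wedge\theta}+\eps$.

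(iii) We have $\xi^i\le W^i_\infty+\eps$ at almost every point of $\{\theta=\infty\}$ where one of the following holds:
\begin{itemize}
\item[(a)] $\pi^i_u=1$ for only finitely many $u$;
\item[(b)] there are only finitely many $i$-severe dates;
\item[(c)] the inequality in \eqref{tail} holds for $i$.
\end{itemize}
\end{lem}

\begin{proof}
(i) If $t\le u<\theta$, then either $\rho_u>u$ or $\pi^i_u=1$. On $\{\rho_u>u\}$ we have $e_{u+1}=e_u$, so $\E_u[W^i_{u+1}]\le W^i_u$. On $\{\pi^i_u=1\}$, inequality \eqref{pun} gives $W^i_{u+1}\le Z^i_{u+1}+\eps2^{-u}$. Hence
\begin{equation}\label{own}
\E_u[W^i_{u+1}]\le\hat Z^i_u+\eps2^{-u}\le(x^i_u\vee\hat Z^i_u)+\eps2^{-u}=W^i_u.
\end{equation}
The remaining claims follow from \eqref{VW} and optional stopping.

(ii) The bound on $x^i_u$ follows from (E1) and \eqref{VW} when $\rho_u>u$, and from the equality in \eqref{own} when $\pi^i_u=1$. If $j\ne i$ stops at $\theta<\infty$, then $y^i_\theta\le X^{i,\{j\}}_\theta=V^i_\theta\le W^i_\theta$. By (A), player $i$ gets no more than $X^{i,\{j\}}_\theta$ by stopping together with $j$. This proves the last two claims.

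(iii) In case (a), $\rho_s=\infty$ for some $s$. For $u\ge s$ we have $e_u=e_s$ on the $\cF_u$-measurable event $\{\rho_s\ge u\}$. So on $\{\rho_s=\infty\}$, L\'evy's theorem gives $W^i_u\ge V^i_u=\E_u[G^i(e_s)]\to\xi^i$.

For the other cases, let $\underline y=\liminf_uy^i_u$. By \eqref{Linf} and \eqref{VW}, $W^i_\infty\ge\xi^i\wedge\underline y$. In case (b) we have $\underline y\ge W^i_\infty+\eps$, which forces $W^i_\infty\ge\xi^i$. In case (c), either $\xi^i\le\underline y$ and again $W^i_\infty\ge\xi^i$, or $\xi^i\le\limsup_ux^i_u\le W^i_\infty+\eps$ by (ii).
\end{proof}

\begin{lem}\label{pure}
(i) If \eqref{tail} holds, then $\pi$ is a subgame-perfect $3\eps$-NEP.

(ii) Whether or not \eqref{tail} holds, for every $p\in\N$ there is a pure profile $\pi^{(p)}$ such that, for every $t$, $\pi^{(p)}_t=\pi_t$ on $\{t\le R_p\}$ and $\pi^{(p)}$ is a $3\eps$-NEP at $t$ on this event.
\end{lem}

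\begin{proof}
(i) By Lemma \ref{W}(ii) and (iii)(c), any reply $\tau$ of $i$ pays at most $W^i_{\tau\wedge\theta}+\eps$. It remains to apply \eqref{opt}.

(ii) Let $\pi^{(p)}$ follow $\pi$ up to and including $R_p$. If $R_p<\infty$ and $j$ is the player who stops then, let $\lambda$ be the first $j$-severe date after $R_p$. The only stop prescribed after $R_p$ is that of $k^j_\lambda$ at $\lambda$, if $\lambda$ is finite.

Fix $i$ and $t$, and work on $\{t\le R_p\}$. There $\rho_t\le R_p$, so $\gamma^i_t(\pi^{(p)})=V^i_t$. Let $\theta'$ be the first date from $t$ on at which $\pi^{(p)}$ tells a player other than $i$ to stop. If $\theta\le R_p$, then $\theta'=\theta$. Otherwise $R_p$ is finite and $j=i$, and $\theta'=\lambda\le\theta$ by Lemma \ref{W}(ii).

We claim that a reply $\tau$ pays at most $W^i_{\tau\wedge\theta'}+\eps$. If $\tau<\theta'$, or if $\theta\le R_p$ and $\tau\wedge\theta<\infty$, this is Lemma \ref{W}(ii). If $\theta>R_p$ and the game ends at $\lambda<\infty$, the payoff is at most $y^i_\lambda\le W^i_\lambda+\eps$, by (A). Finally, if $\tau=\theta'=\infty$, then $\theta=\infty$, and either $R_p=\infty$ or $\lambda=\infty$. Case (a) or case (b) of Lemma \ref{W}(iii) then applies. The claim and \eqref{opt} give the result.
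\end{proof}

The last threat in $\pi^{(p)}$ need not be credible. We now spread it over many dates, each with a small probability.

\begin{lem}\label{rand}
There is a subgame-perfect $7\eps$-NEP $\sigma$ such that $0\le\sigma^i_t-\pi^i_t\le\eps$ for all $i$ and $t$, and $\sigma_t=\pi_t$ on $\{t\le R_0\}$.
\end{lem}

\begin{proof}
Call $u$ a \emph{$j$-threat date} if, for some $s<u$ with $\pi^j_s=1$, it is the first $j$-severe date after $s$. This is an $\cF_u$-measurable property. Put
\[
q_u=\frac{\eps}{N(1+M_u)}.
\]
At each $j$-threat date $u$, player $k^j_u$ tosses a private coin, said to be aimed at $j$, with success probability $q_u$. A player stops if $\pi$ tells her to or if one of her coins succeeds. Thus
\[
\sigma^k_u=1-(1-\pi^k_u)(1-q_u)^{n^k_u},
\]
where $n^k_u<N$ is the number of coins that $k$ tosses at $u$. We have $0\le\sigma^k_u-\pi^k_u\le\eps$, and all threat dates come strictly after $R_0$.

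To realize the coins, take independent uniform variables $U^j_u$ on $[0,1]$, independent of $\cF$, on a product extension of $\Omega$. The coin aimed at $j$ at date $u$ succeeds when $U^j_u<q_u$. Given $\cF$, the players' decisions are then independent, as required.

Fix $i$ and $t$. For an $\bF$-stopping time $\nu\ge t$, let $C(j,\nu)=\{\nu<\infty,\ U^j_\nu<q_\nu\}$. Then
\begin{equation}\label{coin}
\E_t[M1_{C(j,\nu)}]=\E_t[M_\nu q_\nu1_{\{\nu<\infty\}}]\le\eps/N.
\end{equation}
Let $\nu^j$ be the first $j$-threat date from $t$ on, and let $T^j=\inf\{u\ge t:\pi^j_u=1\}$. If $u<u'$ are two $j$-threat dates, then $\pi^j_s=1$ for some $s$ with $u\le s<u'$, because $u$ is $j$-severe. So $[t,T^j]$ contains at most one $j$-threat date. It follows that, outside $C(j,\nu^j)$, no coin aimed at $j$ succeeds in $[t,T^j]$.

\emph{The payoff under $\sigma$.} We have $\rho_t=\min_jT^j$. Hence, outside $\bigcup_jC(j,\nu^j)$, player $i$ receives $G^i(e_t)$. Two payoffs differ by at most $2M$, so \eqref{coin} gives
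\begin{equation}\label{low}
\gamma^i_t(\sigma)\ge V^i_t-2\eps.
\end{equation}

\emph{The payoff of a reply.} Let $\tau$ be a reply of $i$, and put $\beta=\tau\wedge\theta$. Let $\kappa$ be the first date from $t$ on at which a coin aimed at $i$ succeeds. These coins are tossed by the other players. Define $Q=y^i_\kappa$ on $\{\kappa<\beta\}$. On $\{\kappa\ge\beta\}$, let $Q$ be the payoff of $\tau$ against $\pi^{-i}$. Then $|Q|\le M$. Since $\theta=\min_{j\ne i}T^j$, the payoff of $\tau$ against $\sigma^{-i}$ equals $Q$ outside
\[
C(i,\beta)\cup\bigcup_{j\ne i}C(j,\nu^j).
\]
By \eqref{coin},
\begin{equation}\label{up}
\gamma^i_t(\tau,\sigma^{-i})\le\E_t[Q]+2\eps.
\end{equation}

We claim that $Q\le W^i_{\kappa\wedge\beta}+\eps$. If $\kappa<\beta$, this holds because $\kappa$ is $i$-severe. If $\beta\le\kappa$ and $\beta<\infty$, it is Lemma \ref{W}(ii). Suppose finally that $\kappa=\beta=\infty$, so that $\theta=\infty$ and $Q=\xi^i$. Given $\cF$, the coins are independent and $\inf_uq_u>0$. Hence, almost surely on $\{\kappa=\infty\}$, there are only finitely many $i$-threat dates. So one of the cases (a) and (b) of Lemma \ref{W}(iii) holds, and the claim follows.

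For fixed values of the $U^j_u$, the time $\kappa\wedge\beta$ is an $\bF$-stopping time between $t$ and $\theta$. Applying \eqref{opt} and integrating over these values gives $\E_t[Q]\le V^i_t+3\eps$. With \eqref{low} and \eqref{up}, the gain from $\tau$ is at most $7\eps$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that the payoffs are dominated by an integrable variable and that Assumption (B) holds, which is the case under (A). For every $\eps>0$ there is a pure profile $\pi$, with stopping dates $R_0,R_1,\dots$, having the following properties.
\begin{itemize}
\item[(i)] The game has a subgame-perfect $\eps$-NEP $\sigma$ such that $0\le\sigma^i_t-\pi^i_t\le\eps$ for all $i$ and $t$, and $\sigma_t=\pi_t$ on $\{t\le R_0\}$.
\item[(ii)] For every $p\in\N$ there is a pure profile $\pi^{(p)}$ which agrees with $\pi$ up to and including $R_p$ and which, for every $t$, is an $\eps$-NEP at $t$ on $\{t\le R_p\}$.
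\item[(iii)] If \eqref{tail} holds, then $\pi$ itself is a subgame-perfect $\eps$-NEP.
\end{itemize}
\end{theorem}

\begin{proof}
We may take $\eps<1$. Under (A), the theorem follows from Lemmas \ref{pure} and \ref{rand} with $\eps/7$ in place of $\eps$.

Assume now (B). Let $\lambda_{-1}=-1$, and let $\lambda_0,\lambda_1,\dots$ be the successive dates at which \eqref{pair} fails, with $\lambda_m=\infty$ once there are no more. On $\{\lambda_m<\infty\}$, let $K_m$ be the first stable coalition at $\lambda_m$ in a fixed ordering of the coalitions. For $m\ge0$ define a game $\Gamma^m$ with the same processes $X^{i,I}$ and with
\[
D^m_t=\begin{cases}D_t&\text{if }\lambda_{m-1}<t<\lambda_m,\\ \emptyset&\text{otherwise,}\end{cases}
\qquad
\xi^{m,i}=X^{i,K_m}_{\lambda_m}1_{\{\lambda_m<\infty\}}+\xi^i1_{\{\lambda_m=\infty\}}.
\]
This game satisfies (A). It also inherits \eqref{tail} when the original game satisfies it. Indeed, on $\{\lambda_{m-1}<\infty=\lambda_m\}$ the condition is unchanged, and elsewhere $D^m_t$ is eventually empty, so that the right-hand side of \eqref{tail} is $+\infty$.

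Given profiles $\sigma^m$ of the games $\Gamma^m$, their \emph{concatenation} follows $\sigma^m$ for $\lambda_{m-1}<t<\lambda_m$ and tells exactly the members of $K_m$ to stop at $\lambda_m$. Start at $t$, on the event $\{\lambda_{m-1}<t\le\lambda_m\}\in\cF_t$. The concatenation pays what $\sigma^m$ pays in $\Gamma^m$. Since $|K_m|\ge2$, no single player can prolong the game beyond a finite $\lambda_m$. By stability, player $i$ gets at most $\xi^{m,i}$ if that date is reached, whatever she does. So a reply $\tau$ pays no more than the reply in $\Gamma^m$ which equals $\tau$ when $\lambda_{m-1}<\tau<\lambda_m$ and $\infty$ otherwise. On this event, therefore, \eqref{nep} passes from $\sigma^m$ to the concatenation.

Apply the theorem to each $\Gamma^m$, and concatenate the profiles of each kind to obtain $\pi$, $\sigma$ and $\pi^{(p)}$. The stopping dates $R^m_0,R^m_1,\dots$ of the profile $\pi^m$ of $\Gamma^m$ are among those of $\pi$. Hence $t\le R_p$ implies $t\le R^m_p$ for every $m$. Assertions (i), (ii) and (iii) follow.
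\end{proof}

To recover the existence theorem of Hamad\`ene, Hassani and Morlais (2022), let $T^*_i$ be the first date at which $\pi^{(0)}$ tells $i$ to stop, and take expectations in \eqref{nep} at $t=0$. We record two other special cases.

\begin{cor}
Suppose that the payoffs are dominated by an integrable variable, and let $\eps>0$.

(i) If at most one player may stop at each date, there is a subgame-perfect $\eps$-NEP with a pure equilibrium path.

(ii) Under (B), there is a pure subgame-perfect $\eps$-NEP in each of the following cases:
\begin{itemize}
\item[(a)] $\xi^i=0$ and $X^{i,\{k\}}_t\ge0$ for all $t$ and $i\ne k$;
\item[(b)] $D_t=\cJ$ for all $t$, and $\limsup_tX^{i,\{i\}}_t\ge\xi^i$ for all $i$.
\end{itemize}
\end{cor}

\begin{proof}
In (i), condition \eqref{pair} is empty. In (ii), both cases imply \eqref{tail}.
\end{proof}

Part (i) says that the theorem of Mashiah-Yaakovi (2014) holds with $\delta=0$.

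\section{Illustration of the scheme}

In both examples $N=2$, the filtration is trivial, $\xi^1=\xi^2=0$ and $0<\eps<1$.

\subsection{First example: randomization is needed}

This game is due to Solan and Vieille (2003). At even dates only player 1 may stop, with payoffs $(-1,2)$. At odd dates only player 2 may stop, with payoffs $(-2,1)$. Assumption (A) holds, while \eqref{tail} fails for player 1.

Here $L_t=(-2,0)$. The set $\cE_t(L)$ consists of the stops of player 1 at even dates $u\ge t$ and, if $t$ is odd, the immediate stop of player 2. So $\Phi(L)_t$ equals $(-1,2)$ for even $t$ and $(-2,1)$ for odd $t$. At the next step, (E2) excludes the stops of player 2. We get $\Phi^2(L)_t=(-1,2)$ for all $t$, which is a fixed point.

If the earliest exit is always chosen, $\pi$ tells player 1 to stop at every even date. Under $\sigma$, player 2 also stops at every odd date with a small constant probability, which is the equilibrium of Solan and Vieille. Under $\pi^{(p)}$, player 1 stops at $0,2,\dots,2p$ and player 2 stops at $2p+1$.

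No pure profile is a subgame-perfect $\eps$-NEP. In such a profile, player 1 would have to stop just before each stop of player 2. Player 2 could then have at most one prescribed stop, since she would gain $1$ by skipping the first of two. So she would eventually never stop. From then on player 1 would not stop either, because waiting forever pays $0$. But then player 2 would gain $1$ by stopping. Thus \eqref{tail} cannot be omitted from Theorem \ref{main}(iii), and the profile in Theorem \ref{main}(ii) must in general depend on $p$.

\subsection{Second example: limits are needed}

We use the one-player reward by which Hamad\`ene, Hassani and Morlais (2022) show that an optimal stopping time may fail to exist. Only player 1 may stop. She receives $x^1_t=1-\frac1{t+1}$, and player 2 always receives $0$. There is no $0$-NEP, so Theorem \ref{main} is false for $\eps=0$.

Here $L=0$. If $\frac1{t+1}\le\eps$, then for every $n$ the set $\cE_t(\Phi^n(L))$ consists of all the stops at finite dates $u\ge t$. By induction, $\Phi^{n+1}(L)^1_t=x^1_{t+n}$ for such $t$. No finite iterate is a fixed point, so the scheme does require the passage to the limit in Proposition \ref{limit}.

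\end{document}
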